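# On the worst-case complexity of hybrid decomposition methods for SVM training

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The hybrid decomposition model HMVP of Lucidi, Palagi, Risi and Sciandrone trains a Support Vector Machine by most violating pair steps. It allows a free improving step whenever the pair step ends strictly between the bounds. We determine how much this freedom is worth in the worst case.

Let $l$ be the number of examples and let $T=D^2\Delta/\varepsilon^2$, where $D$ is the diameter of the data in feature space, $\Delta$ is the initial objective gap and $\varepsilon$ is the stopping tolerance. Assume that $l$ and $T$ exceed absolute constants and that $T\le e^{\sqrt l}$. Over arbitrary feasible starting points, the best realization of the model has worst-case iteration count $l\,T^{1-\Theta(1/\ln l)}$, up to constant factors, although it may solve the whole problem in one free step. It follows that when $T$ is polynomial in $l$, all realizations have the same worst-case order $\Theta(lT)$.

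In the same range, starting from the origin and breaking ties by index, we prove the lower bound $\Omega(T^{1-14/\ln l})$ for every realization whose free step moves only previously selected variables. This covers the two caching algorithms proposed with the model, with an initially empty cache of any size.

**Keywords.** Support Vector Machines, hybrid decomposition, most violating pair, caching, iteration complexity, lower bounds.

## 1 Introduction

Consider $l$ examples with feature vectors $\phi_i$ and labels $y_i\in\{-1,1\}$. Training an SVM on them amounts to solving

$$
\min\ f(\alpha)=\tfrac12\alpha^TQ\alpha-e^T\alpha\qquad\text{s.t.}\quad y^T\alpha=0,\quad 0\le\alpha\le Ce, \tag{1}
$$

where $Q_{ij}=y_iy_j\phi_i^T\phi_j$, $e$ is the all-ones vector and $C>0$. The Most Violating Pair (MVP) algorithm [3] repeatedly minimizes $f$ over the two variables that violate the optimality conditions most. Its choice takes no account of which columns of $Q$ are in the cache.

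Hybrid methods insert other steps between those of a convergent rule, and use the position of the last pair relative to the bounds to decide when this is safe [1, 2]. Lucidi, Palagi, Risi and Sciandrone [8] gave a very general scheme of this kind, the model HMVP. If the MVP step leaves both of its variables strictly between the bounds, any point giving a further sufficient decrease may be taken. We call this interiority test the *safeguard*. They proved that all limit points are optimal, and derived two caching algorithms, H1 and H2.

For pure pair selection rules, convergence rates were obtained by List and Simon [7]. The difficulty lies in the steps that end on a bound, whose gain can be arbitrarily small. For the related pairwise Frank–Wolfe method, Lacoste-Julien and Jaggi [5] control such steps by a factorial estimate, and Ramesh et al. [9, Section 3.1] raise the question of their number under the constraints of (1). These works do not say what a good free step could achieve. A lower bound for MVP alone would not say it either, since one free step could leave the slow trajectory. We are not aware of an earlier lower bound for the hybrid model.

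In this work we find the worst-case complexity of the best realization of HMVP. It is governed by the largest number $N(l,T)$ of initial iterations at which the safeguard can fail, where $T=D^2\Delta/\varepsilon^2$ is the scale-free measure of difficulty defined in Section 2. For $l$ and $T$ above absolute constants and $T\le e^{\sqrt l}$, we prove

$$
c\,l\,T^{1-14/\ln l}\ \le\ N(l,T)\ \le\ 11\,l\,T^{1-1/(30\ln l)} \tag{2}
$$

with an absolute constant $c>0$. Every realization, including plain MVP, stops within $l(4T+1)$ iterations. Thus no free step improves the worst-case order when $T$ is polynomial in $l$. For larger $T$ in this range, the best free step improves on the general bound by a factor $T^{\Theta(1/\ln l)}$, and none does better.

The lower bound in (2) uses a nonzero starting point, which the model permits and which is necessary for unrestricted free steps. For the starting point $\alpha^0=0$, with ties broken by index, we obtain the same lower bound without the factor $l$ for H1, H2 and all other cache-based realizations.

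Section 2 recalls the model. Section 3 constructs a family of quadratic functions, and Section 4 turns them into two SVM examples. Section 5 contains the upper bounds and the proof of (2). Section 6 gives final comments.

## 2 The hybrid algorithm model (HMVP)

Put $\beta_i=\alpha_i$ if $y_i=1$ and $\beta_i=C-\alpha_i$ otherwise. The constraints say that $\beta\in[0,C]^l$ has a prescribed sum. The partial derivatives of $f$ with respect to $\beta$ are

$$
g_i=y_i\nabla f(\alpha)_i=\phi_i^Tw-y_i,\qquad w=\sum_j y_j\alpha_j\phi_j .
$$

Let $R=\{i:\beta_i<C\}$ and $S=\{j:\beta_j>0\}$. A most violating pair consists of a *receiver* $i\in\arg\min_R g$ and a *donor* $j\in\arg\max_S g$. Its *violation* is $v=g_j-g_i$, and $\alpha$ is optimal exactly when $v\le0$.

If $v>0$, minimization over the pair moves the amount

$$
t=\min\{C-\beta_i,\ \beta_j,\ v/\|\phi_i-\phi_j\|^2\}
$$

from $\beta_j$ to $\beta_i$, with the convention $v/0=\infty$. We call $t$ the *length* of the step. The resulting point $\hat\alpha$ satisfies

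$$
f(\alpha)-f(\hat\alpha)=tv-\tfrac12t^2\|\phi_i-\phi_j\|^2\ \ge\ \tfrac12tv . \tag{3}
$$

With the usual stopping criterion, the model of [8] reads as follows.

> **Algorithm Model HMVP**
>
> **Data.** A feasible $\alpha^0$, numbers $\varepsilon,\sigma>0$ and an integer $p\ge1$.
>
> For $k=0,1,\dots$, as long as the violation $v_k$ at $\alpha^k$ exceeds $\varepsilon$:
>
> 1. Choose a most violating pair $i(k),j(k)$.
> 2. Minimize over this pair, obtaining $\hat\alpha^k$ by a step of length $t_k$.
> 3. If $\hat\alpha^k_{i(k)}$ or $\hat\alpha^k_{j(k)}$ is at a bound, put $\alpha^{k+1}=\hat\alpha^k$. Otherwise take any feasible $\alpha^{k+1}$ with
> $$f(\alpha^{k+1})\le f(\hat\alpha^k)-\sigma\|\alpha^{k+1}-\hat\alpha^k\|^p. \tag{4}$$

In the first case of Step 3 we speak of a *boundary iteration*. A *realization* is a rule for choosing the point in (4). As in [8], $\sigma$ may depend on the problem. All computations are exact.

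A realization is *cache-based* if Step 3 changes only variables selected at Step 1 of the current or an earlier iteration. Algorithm H1 minimizes over a cached pair, and H2 over the current pair together with cached variables. If the cache is initially empty, both are cache-based, whatever its size and replacement policy.

Let $D>0$ bound all the distances $\|\phi_i-\phi_j\|$, let $f^*$ be the optimal value, and let $\Delta=f(\alpha^0)-f^*$. We write $\mathcal P(l,T)$ for the class of instances (problem, starting point and tolerance) with at most $l$ variables and

$$
D^2\Delta/\varepsilon^2\le T .
$$

Let $N(l,T)$ be the largest number of consecutive boundary iterations with which a run on an instance of $\mathcal P(l,T)\,$ can begin.

All realizations coincide with MVP during these iterations. The *ideal* realization moves to a solution of (1) as soon as the safeguard holds, unless $\hat\alpha^k$ is already optimal. This satisfies (4) for small enough $\sigma$, and takes at most $N(l,T)+1$ iterations.

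## 3 A general family of counters

We build a convex quadratic $F(u)$ on nonnegative variables, with gradient $G$. A *pair step* for $F$ picks $i$ minimizing $G_i$ and $j$ maximizing $G_j$ subject to $u_j>0$. It then minimizes $F$ along $e_i-e_j$, where the $e_i$ are unit vectors, keeping $u_j\ge0$.

Each move on one level of the construction forces a full sweep of the next level. This recursion is the familiar one of reflected Gray codes and of Klee and Minty [4]. The quantitative point here is that a level multiplies the number of steps by $2n$ and the curvature by only $O(n)$, while the violation stays above a fixed constant.

Fix integers $n,d\ge1$. The indices, which we call *sites*, are:

- a reservoir $\rho$, on which $F$ does not depend;
- level $0$, consisting of one site $\tau$;
- levels $s=1,\dots,d$, each split into sets $O_s,P_s,M_s$ of sizes $2n,n,n$;
- level $d+1$, with $O_{d+1}=\{o\}$, $P_{d+1}=\{o'\}$ and $M_{d+1}=\emptyset$.

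Let $A_s=13n$ for $1\le s\le d$ and $A_{d+1}=6$. Define

$$
E_0=1,\qquad E_s=\frac{E_{s-1}}{6A_s},\qquad h_s=\frac{3^s}{100},\qquad \delta_s=\frac{E_s}{h_s}.
$$

For a site $i$ on level $s$ put $z_i=u_i/\delta_s$. The site is *empty* if $z_i=0$ and *full* if $z_i=1$. Set $\pi_0=z_\tau$ and

$$
\pi_s=\sum_{P_s}z_i-\sum_{M_s}z_i\quad(1\le s\le d),
$$

$$
q_s=\frac1{A_s}\Big(3\sum_{O_s}(1-z_i)+3\sum_{P_s}z_i+4\sum_{M_s}z_i\Big)\quad(1\le s\le d+1).
$$

The function is

$$
F(u)=-2\pi_0+\sum_{s=0}^{d}E_s\Big(\frac{\pi_s^2}2-\frac{\pi_sq_{s+1}}6\Big)
+\sum_{s=1}^{d+1}E_s\Big[\sum_{O_s}\Big(\frac{z_i^2}2-z_i\Big)+\sum_{P_s}(z_i^2+z_i)+\sum_{M_s}\Big(\frac{z_i^2}2+3z_i\Big)\Big].
$$

Write $r_s=\pi_s-q_{s+1}/6$ for $s\le d$, and $r_{d+1}=0$. Differentiation gives $G_\rho=0$, $G_\tau=h_0(r_0-2)$ and, on level $s\ge1$,

$$
\frac{G_i}{h_s}=\begin{cases}z_i-1+3\pi_{s-1},& i\in O_s,\\ 2z_i+1-3\pi_{s-1}+r_s,& i\in P_s,\\ z_i+3-4\pi_{s-1}-r_s,& i\in M_s.\end{cases} \tag{5}
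$$

In particular, $G_i/h_s$ takes the following values.

| | $O_s$ empty | $O_s$ full | $P_s$ empty | $P_s$ full | $M_s$ empty | $M_s$ full |
|---|---|---|---|---|---|---|
| $\pi_{s-1}=0$ | $-1$ | $0$ | $1+r_s$ | $3+r_s$ | $3-r_s$ | $4-r_s$ |
| $\pi_{s-1}=1$ | $2$ | $3$ | $-2+r_s$ | $r_s$ | $-1-r_s$ | $-r_s$ |

A point is *regular* if $u_\rho=0$, the site $\tau$ is full, each level $s\ge1$ has $|O_s|$ full sites and its other sites are empty, and all $\pi_s\in\{0,1\}$.

At a regular point, level $s\ge1$ is *settled* if its set of full sites is $O_s$ when $\pi_{s-1}=0$, and $P_s\cup M_s$ when $\pi_{s-1}=1$. A settled level has $q_s=\pi_{s-1}$ and, if $s\le d$, also $\pi_s=0$.

**Proposition 1** *At a regular point, let $s$ be the largest unsettled level. The possible donors and receivers of a pair step are exactly the following.*

| Case | Donors | Receivers |
|---|---|---|
| $s\le d$, $(\pi_{s-1},\pi_s)=(1,0)$ | full sites of $O_s$ | empty sites of $P_s$ |
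| $s\le d$, $(\pi_{s-1},\pi_s)=(1,1)$ | full sites of $O_s$ | empty sites of $M_s$ |
| $s\le d$, $(\pi_{s-1},\pi_s)=(0,0)$ | full sites of $M_s$ | empty sites of $O_s$ |
| $s\le d$, $(\pi_{s-1},\pi_s)=(0,1)$ | full sites of $P_s$ | empty sites of $O_s$ |
| $s=d+1$ | the full one of $o,o'$ | the other one |

*Donors have $G_j\ge3h_s$ and receivers have $G_i\le-h_s$. The step moves the whole amount $\delta_s$, and ends at a regular point where still $G_j>G_i$.*

**Proof.** At any regular point, all $q$-values lie in $[0,1]$, so all $r$-values lie in $[-\frac16,1]$. Hence the derivatives on a level $s'<s$ lie in

$$
[-\tfrac{13}6h_{s'},\tfrac{25}6h_{s'}]\subset(-h_s,3h_s).
$$

Every level $s'>s$ is settled and has $r_{s'}=0$. Its full sites therefore have derivative zero, and its empty sites have positive derivative. Also $G_\rho=0$.

If $s\le d$, then $r_s=\frac56\pi_s$, because level $s+1$ is settled. The listed sets are nonempty, since level $s$ is unsettled and $P_s$ has exactly $\pi_s$ more full sites than $M_s$. In the four cases, the table shows that the maximum of $G/h_s$ over the full sites of level $s$ and its minimum over level $s$ are

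$$
(3,-2),\qquad(3,-\tfrac{11}6),\qquad(4,-1),\qquad(\tfrac{23}6,-1).
$$

They are attained exactly on the listed sets. For $s=d+1$ the two values are $(3,-2)$ or $(3,-1)$. This identifies the pair.

Moving $\delta_s$ leaves $\pi_{s-1}$ unchanged and, if $s\le d$, replaces $\pi_s$ by $1-\pi_s$. So the new point is regular. At that point $G_j=2h_s$ and $G_i\le h_s$ if $\pi_{s-1}=1$, while $G_j\ge\frac56h_s$ and $G_i=0$ if $\pi_{s-1}=0$. The directional derivative is affine and negative at both ends of the segment, so the whole amount is moved. ∎

Let $u^0$ be the regular point at which all sites of $O_1,\dots,O_{d+1}$ are full.

**Proposition 2** *From $u^0$, under any tie-breaking, pair steps settle all levels. In doing so they make $2n$ moves on level $1$ and $(2n)^d$ moves on level $d+1$.*

**Proof.** Call a level *reversed* if its full sites are the complement of those required for it to be settled. We claim that if level $s$ is reversed and all larger levels are settled, then the next steps settle levels $s,\dots,d+1$, change no other level, and include $(2n)^{d+1-s}$ moves on level $d+1$.

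For $s=d+1$ this is Proposition 1. For $s\le d$, settling level $s$ takes $2n$ moves of the type described there. Each switches $\pi_s$, which makes level $s+1$ reversed and leaves the larger levels settled. By downward induction, each is followed by $(2n)^{d-s}$ moves on level $d+1$. This proves the claim, which applies at $u^0$ with $s=1$. ∎

**Proposition 3** *Write $F(u)=\frac12u^THu+b^Tu$ with $H$ symmetric, and let $\Gamma=(702n)^d$. Then $H$ is positive semidefinite with null space spanned by $e_\rho$, and*

$$
(b^Tu)^2\le45\,u^THu,\qquad H_{ii}\le\Gamma/10,\qquad 100\le e^Tu^0\le110 .
$$

*Moreover $|b^Tu|<4$ whenever all $z_i\in[0,1]$.*

**Proof.** Let $(\lambda_i,a_i)$ equal $(1,3)$, $(2,-3)$ and $(1,-4)$ on $O_s$, $P_s$ and $M_s$ respectively. Below, sums over $i$ run over level $s$. With $Z_s=\sum_ia_iz_i$ we have

$$
u^THu=\sum_{s=1}^{d+1}\Big[E_{s-1}\pi_{s-1}^2+2E_s\pi_{s-1}Z_s+E_s\sum_i\lambda_iz_i^2\Big].
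$$

The sum $\sum_ia_i^2/\lambda_i$ equals $38.5n$ for $s\le d$ and $13.5$ for $s=d+1$, so it is at most $3A_s$. By the Cauchy–Schwarz inequality,

$$
2E_s|\pi_{s-1}Z_s|\le\tfrac34E_{s-1}\pi_{s-1}^2+\frac{4E_s^2}{3E_{s-1}}Z_s^2
\le\tfrac34E_{s-1}\pi_{s-1}^2+\tfrac23E_s\sum_i\lambda_iz_i^2 .
$$

Since $\pi_0=z_\tau$, we get $u^THu\ge\frac14\sum_{s=0}^{d+1}E_s\sum_iz_i^2$. This gives the first assertion.

Next, $b=G(0)$, so (5) gives $|b_i|\le\frac{19}6h_s$ on level $s$. The sum of $E_s$ over all sites of all levels is at most $1+\frac4{77}+\frac2{36\cdot78}<1.1$. As

$$
b^Tu=\sum_sE_s\sum_i(b_i/h_s)z_i,
$$

both bounds on $b^Tu$ follow, the quadratic one by Cauchy–Schwarz. The bounds on $e^Tu^0$ follow from $\delta_0=100$ and $\delta_s\le100E_s$. Finally, $H_{ii}\le3h_{d+1}^2/E_{d+1}=0.0972\,\Gamma$. ∎

## 4 Two SVM examples

In (1) the linear term is fixed. One negative example suffices to produce the linear term we need.

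**Proposition 4** *Let $F(u)=\frac12u^THu+b^Tu$, where $H$ is positive semidefinite with null space spanned by $e_\rho$. Assume $(b^Tu)^2\le50\,u^THu$ for all $u$, $H_{ii}\le\Gamma/4$ and $100\le C\le120$. Give all indices of $u$ the label $+1$, add an index $\nu$ with label $-1$, and take the kernel matrix*

$$
\begin{pmatrix}H&-b/C\\-b^T/C&1/C\end{pmatrix}+ee^T. \tag{6}
$$

*This matrix is positive definite, one can take $D^2=\Gamma$, and $f^*\ge-240$. At feasible points $\alpha=(u,C)$,*

$$
f(\alpha)=F(u)-\tfrac32C,\qquad g_i=G_i-1\ \ (i\ne\nu),\qquad g_\nu=-b^Tu/C. \tag{7}
$$

*If also $b^Tu<C$, and $\min G$ is negative and attained only where $u_i=0$, then the MVP steps at $\alpha$ are the pair steps for $F$.*

**Proof.** The first matrix in (6) has the quadratic form

$$
(u,x)\mapsto u^THu-(b^Tu)^2/C+(x-b^Tu)^2/C.
$$

This form is nonnegative and vanishes only on multiples of $e_\rho$. Adding $ee^T$ makes it definite, and changes neither the distances nor $f$ and $\nabla f$ on the feasible set. The diagonal of the first matrix is at most $\Gamma/4$, so squared distances are at most $\Gamma$. Also $f\ge-e^T\alpha=-2\alpha_\nu\ge-240$.

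Formula (7) follows by substitution. Under the last assumptions, $\nu\notin S$ and $g_\nu>-1>\min_Rg$, so $\nu$ is not selected. The receiver is zero, so its upper bound adds no restriction. ∎

Any positive definite matrix is a Gram matrix, so (6) is realized by the linear kernel.

The first example applies to all realizations. It uses small variables that imitate the last level of the counter, multiplying the number of steps at almost no cost in $D$ or $\Delta$.

**Proposition 5** *For all $n,d,m\ge1$ there is an instance in $\mathcal P(4nd+2m+5,\ 3\cdot10^6\,\Gamma)$, with $Q$ positive definite and $\varepsilon=10^{-2}$, on which HMVP begins with at least $(m+1)(2n)^d$ boundary iterations under any tie-breaking.*

**Proof.** Add variables $\xi,\xi'\in\mathbb R^m$, which we call the *copies* of $o$ and of $o'$. For $\theta>0$ let

$$
\tilde F(u,\xi,\xi')=F\big(u+(e^T\xi)e_o+(e^T\xi')e_{o'}\big)+\tfrac12\big(\|\xi\|^2+\|\xi'\|^2\big)-\tfrac\theta2\,e^T(\xi+\xi').
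$$

Start at $(u^0,\theta e,0)$ and put $C=e^Tu^0+m\theta$. By Proposition 3 and Cauchy–Schwarz, the square of the linear part of $\tilde F$ is at most $45+m\theta^2/2$ times its Hessian form. The Hessian has null space spanned by $e_\rho$, and its diagonal is at most $\Gamma/10+1$. So Proposition 4 applies for small $\theta$.

Since $F(u^0)<0$, (7) gives $f(\alpha^0)<0$ for small $\theta$. Hence $\Delta\le240$ and $D^2\Delta/\varepsilon^2\le3\cdot10^6\,\Gamma$.

Consider the finitely many configurations in which $u$ is regular, $m$ copies equal $\theta$, and the other copies are zero. For small $\theta$, the strict inequalities that determine the steps in Proposition 1 persist in all of them, and the linear part of $\tilde F$ is less than $C$. The derivative at a copy equals the derivative at its original site plus $\theta/2$ if the copy is positive, and minus $\theta/2$ if it is zero.

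Suppose that the positive copies are those of the full site of level $d+1$, as they are initially. If the largest unsettled level is at most $d$, no copy is selected, and the step is as in Proposition 1.

If that level is $d+1$, let $j$ be its full site and $i$ its empty site. The positive copies of $j$ are then the best donors, and the zero copies of $i$ are the best receivers. For small $\theta$, the step between two such copies moves the whole amount $\theta$. This happens $m$ times. Afterwards the copies of $j$ cannot donate, and the copies of $i$ have a larger derivative than $i$. So the step from $j$ to $i$ follows, and the supposition holds again.

Every one of these steps empties its donor, and has violation greater than $\varepsilon$. Proposition 2 gives the count. ∎

In the second example the algorithm itself builds $u^0$ from the origin. The safeguard holds during this phase, but the variables selected so far admit no improvement.

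**Proposition 6** *Suppose ties at Step 1 are broken by smallest index. For all $n,d\ge1$ there is an instance in $\mathcal P(4nd+5,\ 3\cdot10^6\,\Gamma)$, with $Q$ positive definite, $\alpha^0=0$ and $\varepsilon=10^{-2}$, on which every cache-based realization performs more than $(2n)^d$ iterations.*

**Proof.** Apply Proposition 4 to the counter $F$ with $C=e^Tu^0$, and give $\rho$ the smallest index. Again $\Delta\le240$.

At the origin all positive examples tie, so the first pair is $(\rho,\nu)$. Its violation is $2$ and its squared distance is $1/C$. This is a boundary iteration, and it leads to $u=Ce_\rho$, $\alpha_\nu=C$.

Now consider a point where $\alpha_\nu=C$, some sites in the sets $O_s$ are full, all other sites of levels $0,\dots,d+1$ are empty, and $\rho$ holds the remaining mass. All $\pi_s$ vanish and all $r_s\in[-\frac16,0]$. By (5):

- $G=0$ at $\rho$ and at the full sites;
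- $G=-h_s\le-3h_0$ at the empty sites of $O_s$;
- $G>0$ on every $P_s$ and $M_s$;
- $-\frac{13}6h_0\le G_\tau\le-2h_0$.

Also $g_\nu>-1$ by Proposition 3. The donor is therefore $\rho$. As long as some site in a set $O_s$ is empty, such a site $i$ is the receiver. Along the step $G_i=h_s(z_i-1)$ and $G_\rho=0$, so the step stops exactly when $i$ is full.

The indices selected up to that time are $\nu$, $\rho$ and the full sites. The positive ones have $g=-1$, while $\nu\notin S$ and $g_\nu>-1$. They contain no violating pair, so the reference point minimizes $f$ over these variables. By (4), a cache-based realization must take $\alpha^{k+1}=\hat\alpha^k$.

When all the sets $O_s$ are full, $u_\rho=\delta_0$ and the receiver is $\tau$. While $\delta_0$ is moved, $G_\tau$ rises from $-2h_0$ to $-h_0<G_\rho$. This is a boundary iteration ending at $u^0$. All violations so far are at least $2h_0>\varepsilon$. From here Propositions 1 and 2 apply. ∎

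We add three remarks on the examples.

1. The bounds do not rest on the choice of stopping criterion. By (3), the last $n$ moves on level $1$ gain at least $2nE_1=1/39$. So $f-f^*\ge1/39$ during the first half of the counted iterations, while $\Delta\le240$.
2. Dividing the kernel by $\Gamma$ and multiplying $C$ and $\alpha^0$ by $\Gamma$ preserves gradients, selected pairs and $D^2\Delta$. Thus the examples can be taken with $\|\phi_i\|\le1$ and $C\le120\,\Gamma$.
3. In Proposition 5, each move on level $d+1$ is preceded by updates of $2m$ distinct variables. With the usual gradient update, a cache of at most $m$ columns incurs at least $m(2n)^d$ misses under any replacement policy.

## 5 Complexity analysis

We now bound $N(l,T)$ from above. Throughout, the instance belongs to $\mathcal P(l,T)$, and

$$
\theta_*=\varepsilon/(2D^2).
$$

The first result is a quantitative form of the counting argument used in [6] and in part (b) of the proof of [8, Proposition 7].

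**Proposition 7** *Any $l$ consecutive boundary iterations have total length greater than $\theta_*$. Consequently, every realization of HMVP performs fewer than $l(4T+1)$ iterations.*

**Proof.** Suppose the total length is at most $\theta_*$, and let $\bar g$ be the value of $g$ at the first of these iterations. A step of length $t$ changes any difference $g_a-g_b$ by at most $tD^2$. So all differences stay within $\varepsilon/2$ of those of $\bar g$. In particular,

$$
\bar g_{j(k)}>\bar g_{i(k)}+\varepsilon/2 .
$$

Only the donor can enter $R$, and only the receiver can enter $S$. Hence $\mu_k=\min_{R(\alpha^k)}\bar g$ is nondecreasing and $\mu'_k=\max_{S(\alpha^k)}\bar g$ is nonincreasing. For $k\le k'$ among these iterations,

$$
\bar g_{j(k')}>\mu_{k'}+\tfrac\varepsilon2\ge\mu_k+\tfrac\varepsilon2\ge\bar g_{i(k)},\qquad
\bar g_{i(k')}<\mu'_{k'}-\tfrac\varepsilon2\le\mu'_k-\tfrac\varepsilon2\le\bar g_{j(k)} .
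$$

So no index is both a donor and a receiver, and a variable sent to a bound is not selected again. After $l-1$ iterations at most one variable is available, a contradiction.

An iteration that is not a boundary iteration has length at least $\varepsilon/D^2$. Thus, by (3), any $l$ consecutive iterations decrease $f$ by at least $\varepsilon^2/(4D^2)$. There are at most $4T$ disjoint blocks of this kind. ∎

To improve this estimate for boundary iterations, we show that their short steps cannot add up to a large displacement.

**Proposition 8** *If iterations $k_1,\dots,k_2-1$ are boundary iterations, then for every $\theta>0$*

$$
\|\beta^{k_2}-\beta^{k_1}\|_1\le4l\theta+2\sum_{k_1\le k<k_2,\ t_k>\theta}t_k .
$$

**Proof.** Call a variable interior if it lies in $(0,C)$. If both selected variables are interior, a boundary iteration reduces the number of interior variables. Otherwise $\beta_i=0$ or $\beta_j=C$, and the iteration exchanges the two values, which are $\{0,t_k\}$ or $\{C-t_k,C\}$. Hence at most $l$ of the iterations are not exchanges.

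Let $\psi$ project each coordinate onto $[a,C-a]$, where $a=\min\{\theta,C/2\}$. Then $\|\beta-\psi(\beta)\|_1\le l\theta$. An exchange of length at most $\theta$ leaves $\psi(\beta)$ unchanged, and any step changes it by at most $2t_k$ in the $1$-norm. So the two endpoints contribute at most $2l\theta$ to the displacement, and the steps of length at most $\theta$ contribute at most another $2l\theta$. ∎

For a run of boundary iterations $k=0,\dots,N-1$, define the truncated length

$$
\Phi(\theta)=\sum_{k<N}\min\{t_k,\theta\}.
$$

The next result says that $\Phi$ loses a fixed fraction each time the scale is divided by a polynomial in $l$. It is the counterpart of the constant factor lost on each level of the counter.

**Proposition 9** *Assume $l\ge16$ and $1\le T\le e^{\sqrt l}$. Then, for every $\theta>0$,*

$$
\Phi\Big(\frac\theta{16l^3}\Big)\le\frac78\,\Phi(\theta)+\frac\theta8 .
$$

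**Proof.** Let $\kappa$ be the number of steps longer than $\theta$. Deleting them leaves at most $\kappa+1$ intervals of consecutive iterations. Cut each interval into *pieces*, starting a new piece whenever the violation falls below half its value at the start of the current piece.

(a) *Each interval has at most $l^2$ pieces.* Let $w^*$ correspond to a solution. Optimality gives

$$
\tfrac12\|w^k-w^*\|^2\le f(\alpha^k)-f^*\le\Delta.
$$

So every difference $g_j-g_i$ stays within $B=\varepsilon\sqrt{2T}$ of its value at that solution. If two pieces of an interval both start with violation above $2B$, these violations differ by more than $2B$. The two pieces therefore start with different ordered pairs, and there are at most $l(l-1)$ such pieces. The other pieces start with violations in $(\varepsilon,2B]$, so their number is at most $1+\log_2(2\sqrt{2T})\le l$.

(b) *Short steps within a piece.* Let $\theta'=\theta/(8l^3)$, and consider a piece $k_1,\dots,k_2-1$. The coordinates of $\beta$ that decrease between $k_1$ and $k_2$ belong to $S(\alpha^{k_1})$, and those that increase belong to $R(\alpha^{k_1})$. By (3) and convexity,

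$$
\frac{v_{k_1}}4\sum t_k\ \le\ f(\alpha^{k_1})-f(\alpha^{k_2})\ \le\ \frac{v_{k_1}}2\|\beta^{k_2}-\beta^{k_1}\|_1 .
$$

Applying Proposition 8 with $\theta'$, we obtain, with sums over the piece,

$$
\sum_{t_k\le\theta'}t_k\le8l\theta'+3\sum_{t_k>\theta'}t_k . \tag{8}
$$

(c) *Summation.* Let $X$ be the total length of the steps of the run with $t_k\le\theta'$, and $Y$ that of the steps with $\theta'<t_k\le\theta$. Then $\Phi(\theta)=X+Y+\kappa\theta$. Summing (8) over at most $l^2(\kappa+1)$ pieces gives

$$
X\le3Y+(\kappa+1)\theta\le3\big(\Phi(\theta)-X\big)+\theta .
$$

Thus $X\le\frac34\Phi(\theta)+\frac14\theta$. A step longer than $\theta'$ contributes to $\Phi(\theta'/2)$ at most half of what it contributes to $\Phi(\theta)$. Therefore

$$
\Phi(\theta'/2)\le X+\tfrac12\big(\Phi(\theta)-X\big)\le\tfrac78\Phi(\theta)+\tfrac18\theta .\qquad∎
$$

We can now prove the main result. Put $l_0=702^4$, $T_0=3\cdot10^9$ and $c=10^{-10}$. We have not tried to optimize these constants.

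**Proposition 10** *If $l\ge l_0$ and $T_0\le T\le e^{\sqrt l}$, then*

$$
c\,l\,T^{1-14/\ln l}\ \le\ N(l,T)\ \le\ 11\,l\,T^{1-1/(30\ln l)} .
$$

*The lower bound holds on an instance with $Q$ positive definite and $\varepsilon=10^{-2}$, under any tie-breaking.*

**Proof.** (a) *Upper bound.* By Proposition 7, each block of $l$ consecutive boundary iterations contributes at least $\theta_*$ to $\Phi(\theta_*)$. Hence

$$
N<l\big(1+\Phi(\theta_*)/\theta_*\big). \tag{9}
$$

Let $\theta_s=4T\theta_*(16l^3)^{-s}$. By (3), $\Phi(\theta_0)\le\sum_kt_k\le2\Delta/\varepsilon\le\theta_0$. Proposition 9 implies

$$
\Phi(\theta_{s+1})+\theta_{s+1}\le\tfrac78\big(\Phi(\theta_s)+\theta_s\big),
$$

so $\Phi(\theta_s)\le2\theta_0(7/8)^s$.

Take $s=\lfloor\ln(4T)/\ln(16l^3)\rfloor$, for which $\theta_s\ge\theta_*$. Since $\Phi$ is nondecreasing, $\ln(16l^3)\le4\ln l$ and $\ln(8/7)>4/30$, we get

$$
\Phi(\theta_*)/\theta_*\le8T(7/8)^s\le\tfrac{64}7\,T^{1-1/(30\ln l)} .
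$$

Together with (9), this proves the upper bound.

(b) *Lower bound.* Set

$$
U=\frac T{3\cdot10^6},\qquad d=\Big\lceil\frac{2\ln U}{\ln l}\Big\rceil,\qquad n=\Big\lfloor\frac{U^{1/d}}{702}\Big\rfloor,\qquad m=\Big\lceil\frac l4\Big\rceil .
$$

If $d=1$, then $n\ge1$ because $U\ge702$. If $d\ge2$, then $d<4\ln U/\ln l$, so $U^{1/d}>l^{1/4}\ge702$ and again $n\ge1$.

We have $U^{1/d}\le\sqrt l$ and $d\le\sqrt l$, whence $4nd+2m+5\le l$. Also $\Gamma\le U$. So the instance of Proposition 5 belongs to $\mathcal P(l,T)$. Finally, $2\lfloor x\rfloor\ge x$ for $x\ge1$ and $2\ln702<14$, which give

$$
(2n)^d\ge\frac U{702^d}\ge\frac U{702}\,T^{-14/\ln l}\ge4c\,T^{1-14/\ln l}. \tag{10}
$$

Multiplying by $m\ge l/4$ completes the proof. ∎

The consequences for the hybrid model follow.

**Corollary 1** *Let $l,T$ be as in Proposition 10, and assume $T\le l^a$. Then the worst-case number of iterations on $\mathcal P(l,T)$ of every realization of HMVP lies between $ce^{-14a}\,lT$ and $5\,lT$. If instead $\ln T/\ln l\to\infty$ within the range of Proposition 10, the ideal realization needs $o(lT)$ iterations.*

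**Proof.** In the first case $T^{-14/\ln l}\ge e^{-14a}$, and Propositions 7 and 10 apply. In the second case $T^{-1/(30\ln l)}\to0$, and the ideal realization needs at most $N(l,T)+1$ iterations. ∎

**Corollary 2** *Let $l,T$ be as in Proposition 10, and let ties be broken by smallest index. There is an instance in $\mathcal P(l,T)$, with $\alpha^0=0$ and $Q$ positive definite, on which every cache-based realization needs at least $c\,T^{1-14/\ln l}$ iterations. This includes H1 and H2 with an initially empty cache of any size.*

**Proof.** Use Proposition 6 with the values of $n$ and $d$ chosen above, and apply (10). ∎

Corollary 2 cannot be extended to all realizations. From the origin, the initial boundary iterations all have length $C$. Convexity gives $f(\alpha^k)-f^*\le v_klC/2$, so by (3) each of them removes at least a fraction $1/l$ of the gap. The gap is at most $lC$ initially, and exceeds $C\varepsilon/2$ before each such iteration. Hence, for $\varepsilon<2$, the ideal realization started at the origin stops within $2+l\ln(2l/\varepsilon)$ iterations.

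## 6 Conclusions

For large $l$ and $T$ with $T\le e^{\sqrt l}$, and arbitrary feasible starting points, the best worst-case iteration count attainable within HMVP is $l\,T^{1-\Theta(1/\ln l)}$, up to constant factors. When $T$ is polynomial in $l$, a better order cannot come from the free step alone.

The safeguard is responsible for the slow runs. Suppose it is removed and every iteration ends by minimizing over all variables selected so far. Then each new violating pair contains a new index, and the method stops within $l$ iterations. With the safeguard and ties broken by index, the same method can need more than $2^{(l-5)/4}$ iterations from the origin, by Proposition 6 with $n=1$ and $l=4d+5$.

The examples are badly conditioned and the constants are large, so the results do not dispute the practical value of caching. We have not determined the exact constant in the exponent of (2), nor whether the factor $l$ can be added in Corollary 2.
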